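\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand\Conf{\mathrm{Conf}}
\newcommand\PP{\mathbb{P}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Arbitrary limits of Palm hierarchies of planar $\beta$-ensembles with varying weights at large $\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bufetov's Palm hierarchy for the confluent hypergeometric kernel comes from interchanging the Palm measure with a limit of orthogonal polynomial ensembles. We examine how far this interchange extends. For every $\beta$ above an absolute constant we construct planar $\beta$-ensembles, with smooth varying weights, whose iterated Palm measures at the origin converge to an arbitrarily prescribed sequence of point processes. If the prescribed processes live on the real line, the weights can be supported in arbitrarily thin strips. On the line itself for every $\beta>0$, and in the plane for $\beta\le2$, the opposite holds. Whatever the weights, weak convergence of the ensembles implies convergence of their Palm measures to that of the limit, at every point that is charged by the limit and is not a fixed atom.
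\end{abstract}

\section{Introduction}

Several classical point processes come in families in which conditioning on a particle at a distinguished point shifts the parameter. Let $\PP^{(s)}$, $\re s>-1/2$, be the determinantal process with the confluent hypergeometric kernel of Borodin and Olshanski \cite{BO}, written in the coordinate $1/x$. Bufetov \cite{Buf} proved that its reduced Palm measure at $0$ is $\PP^{(s+1)}$. The corresponding identity for orthogonal polynomial ensembles is elementary, and the argument consists in carrying it through a limit. For this purpose the functions entering the Christoffel--Darboux formula are required to converge in a complex domain.

This note asks to which $\beta$-ensembles the interchange of the two operations extends. Our main result is an example in which it fails as badly as possible. Fix a sufficiently large $\beta$. Then every point process in the plane is a weak limit of $\beta$-ensembles with varying weights, and the limits of all their iterated Palm measures at $0$ can be prescribed at the same time. For instance, the ensembles can converge to $\PP^{(s)}$ while their Palm measures converge to $\PP^{(s+1/2)}$, or to a Poisson process.

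The example needs both a low temperature and particles off the real line, although these may be as close to the line as we please. Indeed, our second theorem says that on the line for all $\beta>0$, and in the plane for $\beta\le2$, the interchange follows from weak convergence alone, provided that the limit charges the point and has no fixed atom there. No assumption on kernels is needed. The planar ensembles with $\beta$ between $2$ and our constant, which is large, are not covered by either theorem.

The example rests on the coexistence of two phases. A half-filled chain of sites on a segment crystallizes in one of two ways. If the spacing pattern of the chain changes at $K$ places, the two crystals carry opposite charges there. We put an additional site just off the line at each of these places. The $K$ additional sites are then all occupied or all empty, and from a distance the whole cluster acts as a single site that accepts only a charge equal to $K$. With such sites, conservation of charge allows us to program any distribution we like.

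Palm hierarchies for the Bessel and the gamma kernels were found in \cite{BufBessel,BufOlsh}. The Palm measure of the $\mathrm{Sine}_\beta$ process was identified by Valk\'o and Vir\'ag \cite{VV}. For stationary processes one can pass to the limit in Palm measures by averaging over the conditioning point, see e.g.\ \cite{Assiotis}, but this is not available at a single prescribed point. Long-range order of the uniform half-filled lattice log-gas for $\beta>8$ was found by Narayan and Shastry \cite{NarSh} by physical and numerical arguments, and localization of the related discrete Gaussian chain was proved by Fr\"ohlich and Zegarli\'nski \cite{FZ}. The idea that a change of dimerization binds a charge comes from \cite{SSH}. We need a form of order that survives an uneven spacing and arbitrary fixed external fields, and we prove it below. The sources of the tools are indicated where they are used.

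\section{Statement of the main results}

\subsection{Configurations and Palm measures}

Let $\Conf(\CC)$ be the space of integer-valued Radon measures on $\CC$ with the vague topology. A point process is a Borel probability measure on $\Conf(\CC)$, and convergence of point processes is weak convergence. We write $\#_B$ for the number of particles in $B$, $B(p,r)$ for an open disc, and $\|\PP-\QQ\|=\sup_A|\PP(A)-\QQ(A)|$. We fix a complete metric on $\Conf(\CC)$ for which configurations that agree on a large disc are uniformly close, see \cite{DVJ}. The associated L\'evy--Prokhorov distance $\mathrm d$ is complete and does not exceed $\|\cdot\|$.

We say that $\PP$ \emph{charges} $p$ if $\PP(\#_{B(p,\delta)}\ge1)>0$ for all $\delta>0$. In this case let $\PP^{p,\delta}$ be the law of the configuration outside $B(p,\delta)$, given that $\#_{B(p,\delta)}\ge1$. The \emph{reduced Palm measure} is $\PP^p=\lim_{\delta\to0}\PP^{p,\delta}$, if the limit exists. The point $p$ is a \emph{fixed atom} if $\PP(\#_{\{p\}}\ge1)>0$.

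\subsection{$\beta$-ensembles and their Palm hierarchies}

Let $\beta>0$, and let $\mu$ be a measure on $\CC$ with at least $N$ points in its support and with $\int(1+|z|)^{\beta(N-1)}d\mu<\infty$. Set
\[
\Delta(z)=\prod_{i<j}|z_i-z_j|,\qquad Z_N(\mu)=\frac1{N!}\int\Delta^\beta\,d\mu^{\otimes N}.
\]
The \emph{$\beta$-ensemble} $\PP=\PP_N[\mu]$ is the process of $N$ particles with joint law proportional to $\Delta^\beta d\mu^{\otimes N}$. For any $p\in\CC$ put
\begin{equation}\label{eq:palm}
\PP^p=\PP_{N-1}[\mu^p],\qquad \mu^p=|z-p|^\beta\mu .
\end{equation}
For $p$ in the support of $\mu$ this agrees with the preceding definition, by dominated convergence. Iterating at the origin gives the \emph{Palm hierarchy}
\[
\PP^{[k]}=\PP_{N-k}\bigl[|z|^{k\beta}\mu\bigr],\qquad k=0,1,\dots,N.
\]

\subsection{Limit transitions}

\begin{theorem}\label{thm:main}
There is an absolute constant $\beta_0$ with the following property. Let $\beta\ge\beta_0$, and let $\QQ_0,\QQ_1,\dots$ be arbitrary point processes on $\CC$. Then there are $\beta$-ensembles $\PP_n=\PP_{N_n}[\mu_n]$, $N_n\to\infty$, where $\mu_n$ has a smooth compactly supported density in the plane that is positive at $0$, such that
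\[
\lim_{n\to\infty}\PP_n^{[k]}=\QQ_k\qquad\text{for every }k\ge0.
\]
If all $\QQ_k$ are processes on $\RR$ and $\varepsilon_n>0$ are given, then $\mu_n$ can be supported in the strip $|\im z|<\varepsilon_n$.
\end{theorem}

The next theorem shows that the strip cannot be replaced by the line and that $\beta_0$ must exceed $2$. It concerns two cases.
\begin{itemize}
\item[(L)] $\beta>0$ is arbitrary, all measures $\mu$ are supported on $\RR$, and all conditioning points are real.
\item[(P)] $0<\beta\le2$, and the measures and points are arbitrary.
\end{itemize}

\begin{theorem}\label{thm:comm}
Fix $\beta$ and assume \textup{(L)} or \textup{(P)}. Let $\beta$-ensembles $\PP_n$ converge to a point process $\PP$ that charges $p$ and has no fixed atom at $p$. Then $\PP^p$ exists, and $\PP_n^{p_n}\to\PP^p$ for every sequence $p_n\to p$.
\end{theorem}

\begin{remark*}
The assumption on fixed atoms cannot be omitted. Take $N=2$ and $\mu_n=\delta_{-1}+\delta_1+n^\beta\delta_{1/n}$. The limit has one particle at $0$ and one at $\pm1$, so its Palm measure at $0$ is a particle at $\pm1$. However, $\PP_n^0$ converges to a particle uniformly distributed on $\{-1,0,1\}$.
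\end{remark*}

\section{The proof of Theorem~\ref{thm:main}}

\subsection{Exponential moments on a segment}

For a continuous real function $g$ on a segment or a closed disc $E$, and for fixed $N$, put
\[
D_E(g)=\sup_\mu\,\log\frac{Z_N(e^g\mu)\,Z_N(e^{-g}\mu)}{Z_N(\mu)^2},
\]
where $\mu$ is supported in $E$. This functional is finite, continuous in the uniform norm, even and convex. It vanishes at $0$ and is unchanged when a constant is added to $g$. All second differences of the sequence $j\mapsto\log Z_N(e^{jg}\mu)$ are at most $D_E(g)$. Summing them, and then using convexity, we get
\begin{equation}\label{eq:D}
D_E(jg)\le j^2D_E(g)\quad(j\in\mathbb N),\qquad D_E(g+g')\le2D_E(g)+2D_E(g').
\end{equation}

We use the four functions theorem \cite{AD}, \cite[Theorem 2.1]{KR}: if nonnegative functions on $\RR^m$ satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$, then $\int f_1\int f_2\le\int f_3\int f_4$ for any product of $\sigma$-finite measures. For increasing real tuples one has, factor by factor,
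\begin{equation}\label{eq:mtp}
\Delta(x)\Delta(y)\le\Delta(x\vee y)\Delta(x\wedge y).
\end{equation}
This log-supermodularity is known, see \cite{BKM}.

\begin{proposition}\label{prop:line}
Let $E\subset\RR$ be a segment of length less than $\ell$. If $g$ is monotone and has Lipschitz constant at most $\beta/\ell$, then $D_E(g)\le\osc g$. For any Lipschitz $g$, the quantity $D_E(g)$ is bounded uniformly in $N$.
\end{proposition}

\begin{proof}
Let $E\subset(a-\ell,a)$, and let $g$ be nonincreasing. For increasing $x,y\in E^N$ set
\[
u=(x_1,x_2\vee y_1,\dots,x_N\vee y_{N-1}),\quad v=(x_2\wedge y_1,\dots,x_N\wedge y_{N-1},y_N).
\]
Apply \eqref{eq:mtp} to the tuples $(x,a)$ and $(a-\ell,y)$. Since $v_i\le y_i$ and $u_i\ge x_i$, we obtain
\[
\Delta(x)\Delta(y)\le\Delta(u)\Delta(v)\prod_i\frac{a-u_i}{a-x_i}\le\Delta(u)\Delta(v)\,e^{-\sum(u_i-x_i)/\ell}.
\]
Since $u_{i+1}\ge y_i$, we also have $\sum g(x_i)-\sum g(y_i)\le\frac\beta\ell\sum(u_i-x_i)+\osc g$. Hence
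\[
\Delta(x)^\beta e^{\sum g(x_i)}\cdot\Delta(y)^\beta e^{-\sum g(y_i)}\le e^{\osc g}\Delta(u)^\beta\Delta(v)^\beta.
\]
Extend the four functions by zero to tuples that are not increasing, apply the four functions theorem with $x_1,y_N$ fixed, and integrate in $x_1,y_N$. This proves the first claim. A Lipschitz function is a difference of monotone Lipschitz functions, so the second claim follows from \eqref{eq:D}.
\end{proof}

\subsection{Inverse-square percolation}

Open the edges $\{i,j\}\subset\mathbb N$ independently with probabilities $1-e^{-\lambda/(i-j)^2}$. We need a finite-volume form of the theorem of Newman and Schulman \cite{NS}. The proof adapts the renormalization of Duminil-Copin, Garban and Tassion \cite{DGT}.

\begin{proposition}\label{prop:perc}
There are $\lambda>0$, an infinite set $\mathcal N\subset\mathbb N$, and random sets $G_n\subset[1,n]$, $n\in\mathcal N$, determined and connected by the open edges inside $[1,n]$, such that for any fixed $0\le a<b\le1$ the inequality
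\begin{equation}\label{eq:dist}
\sum_{an<i\le bn}\dist(i,G_n)\le\frac{(b-a)n}{100}
\end{equation}
holds with probability tending to $1$.
\end{proposition}

\begin{proof}
Take a large integer $L_0$ and put $r_t=\lfloor L_t^{1/4}\rfloor$, $L_{t+1}=r_t^2L_t\le L_t^{3/2}$. The $t$-blocks are the integer intervals $(jL_t,(j+1)L_t]$, so a $(t+1)$-block has $r_t^2$ children. We define good blocks and their cores by induction.

A $0$-block is good if its nearest-neighbour edges are open, and it is its own core. A $(t+1)$-block with two or more bad children is bad. If it has no bad child, keep all children. If it has exactly one, this child splits the others into two runs, and we keep those runs that have at least $r_t$ members. The core is the union of the cores of the kept children, and the block is good if the core is connected. At most $r_t$ children are lost, so every core has density at least $\prod_t(1-1/r_t)\ge1/2$ in its block.

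Suppose that at most one child is bad. The block is good if there is an open edge between the cores of any two adjacent kept children, and one between the cores of the two runs when both are kept. For each of these at most $r_t^2$ requirements, the sum of $(i-j)^{-2}$ over the eligible edges is at least $\frac1{40}\log L_t$. To see this, use the bound on the density and
\[
\sum_{A\le i,j\le B}(i+j+1)^{-2}\ge\log\frac{B}{6A}.
\]
For two runs, this gives $\frac14\log(r_t/6)$. For adjacent $0$-blocks it gives $\log(L_0/6)$. For adjacent good $t$-blocks with $t\ge1$, number their children from the common endpoint and write $r=r_{t-1}$. On each side the children with numbers in $(r,r^2-r]$ are kept, with at most one exception, and we get $\frac14\log r-O(1)\ge\frac1{24}\log L_t-O(1)$.

The eligible edges are independent of the edges inside the children. The probability $\gamma_t$ that a $t$-block is bad therefore satisfies
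\[
\gamma_0\le L_0e^{-\lambda},\qquad \gamma_{t+1}\le L_t\gamma_t^2+L_t^{1/2-\lambda/40}.
\]
With $\lambda=\max(800,11\log L_0)$, induction gives $\gamma_t\le L_t^{-10}$.

Let $\mathcal N=\{L_t\}$. Let $G_n$ be the core of $[1,n]$ if this block is good, and empty otherwise. Suppose it is good and $i\notin G_n$. Descending through the blocks containing $i$, we reach a $(t+1)$-block whose core lies in $G_n$ and whose child containing $i$ is not kept. Thus
\[
\dist(i,G_n)\le\xi_i:=\sum_{t\ge0}L_{t+1}\mathbf 1\{\text{the $(t+1)$-block of $i$ has a bad child}\}.
\]
We have $\mathbb E\xi_i\le\sum_tL_t^{-8}<1/100$. For fixed $t$, the indicators are independent and identically distributed from block to block. The averages of $\xi_i$ over $(an,bn]$ therefore converge in $L^1$ to $\mathbb E\xi_1$, and \eqref{eq:dist} follows.
\end{proof}

We set $\beta_0=256\lambda$ and assume $\beta\ge\beta_0$ for the rest of this section.

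\subsection{A chain with two phases}

Fix $K\ge1$ and put $t_l=(2l-1)/(2K)$, $l=1,\dots,K$. Let $\theta=3/4$ on $[(l-1)/K,t_l)$ and $\theta=1/4$ on $[t_l,l/K)$. The chain consists of the sites
\[
x_{2i-1}=\frac{i-1}n,\qquad x_{2i}=x_{2i-1}+\frac{\theta(x_{2i-1})}n,\qquad i=1,\dots,n.
\]
Given $\eta\in(0,1)$, put $y_l=t_l+\mathrm i\eta$. For $\sigma\in\{\pm1\}^{2n}$ define
\[
H(\sigma)=\frac\beta4\sum_{i<j}\sigma_i\sigma_j\log|x_i-x_j|,\qquad
U_l(\sigma)=\sum_i\sigma_i\log|y_l-x_i|,
\]
and the height function $h(t)=\sum_{x_i<t}\sigma_i$. We call $\sigma$ neutral if $\sum\sigma_i=0$. In that case
\begin{equation}\label{eq:parts}
\sum_i\sigma_ig(x_i)=-\int_0^1hg'\,dt
\end{equation}
for Lipschitz $g$. Given $T>0$, let $\mathcal G_n$ be the set of neutral $\sigma$ such that $\int_0^1|h|\le1$ and either $U_l\ge T$ for all $l$, or $U_l\le-T$ for all $l$. Note that $\mathcal G_n=-\mathcal G_n$.

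\begin{proposition}\label{prop:chain}
For any $K$ and $T$ there is $\eta\in(0,1)$ such that for every Lipschitz function $g$ and every $\kappa\in\mathbb N$, as $n\to\infty$ in $\mathcal N$,
\[
\sum_{\sigma\notin\mathcal G_n,\ |\sum\sigma_i|\le2\kappa}e^{H(\sigma)+\sum\sigma_ig(x_i)}=o\Bigl(\sum_{\sigma\in\mathcal G_n}e^{H(\sigma)}\Bigr).
\]
\end{proposition}

\begin{proof}
Add the sites $x_{2n+j}=1+j$, $j=1,\dots,2\kappa$, and put $m=2n+2\kappa$. Let $\hat H$ be given by the same formula as $H$ on all $m$ sites, and let $\hat\PP=\hat Z^{-1}e^{\hat H}$ on neutral vectors in $\{\pm1\}^m$. We first show that the first $2n$ spins belong to $\mathcal G_n$ with $\hat\PP$-probability tending to $1$.

\emph{The energy in terms of heights.} Let $I_j=(x_j,x_{j+1})$, where $x_0=-\infty$ and $x_{m+1}=+\infty$, and let $h_j$ be the height on $I_j$. Thus $h_0=h_m=0$, $|h_{j+1}-h_j|=1$, and $h_j$ has the parity of $j$. We claim that
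\begin{equation}\label{eq:energy}
\hat H=\mathrm{const}-\frac\beta8\sum J_{jl}(h_j-h_l)^2,\qquad J_{jl}=\int_{I_j}\int_{I_l}\frac{ds\,dt}{(s-t)^2},
\end{equation}
where the sum is over $l\ge j+2$, $(j,l)\ne(0,m)$. Cut off the line at $\pm R$, so that the vanishing term $(0,m)$ may be included. For $i<i'$, the coefficient of $\sigma_i\sigma_{i'}$ in the sum is then
\[
2\int_{-R}^{x_i}\int_{x_{i'}}^R\frac{dt\,ds}{(s-t)^2}=-2\log(x_{i'}-x_i)+2\log\frac R2+o(1).
\]
Since $\sum_{i<i'}\sigma_i\sigma_{i'}=-m/2$ is constant, \eqref{eq:energy} follows.

\emph{Comparison with percolation.} We use the standard device of reflecting a random surface about a level, see e.g.\ \cite{CP}. Fix an integer $a$ and condition on all $|h_j-a|$. By \eqref{eq:energy}, the signs of the nonzero $h_j-a$ form a ferromagnetic Ising model with couplings $A_{jl}=\frac\beta4J_{jl}|h_j-a||h_l-a|$. The constraints only identify neighbouring signs and, if $a\neq0$, identify the signs at $0$ and $m$ and fix their common value. Fixing one spin does not affect the law of the products of pairs of spins.

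In the Edwards--Sokal coupling \cite[Section 1.4, Theorem 3.1]{Grimmett}, the spins are constant on open clusters, and an edge with coupling $A$ is open, given the other edges, with probability at least $\tanh A\ge1-e^{-A}$. If $j,l\not\equiv a\pmod 2$, then $A_{jl}\ge\frac\beta4J_{jl}$. We can therefore couple $h$ with a Poisson process of arcs $(s,t)$, $s<t<2$, of intensity $\frac\beta4(t-s)^{-2}ds\,dt$, so that $h-a$ has the same sign on two such intervals $I_j,I_l$ whenever an arc joins them.

The $i$-th cell $((i-1)/n,i/n)$ has an odd part $I_{2i-1}$ and an even part $I_{2i}\cap(0,1)$, each of length at least $1/(4n)$. The mean number of arcs between the parts of a given parity in cells $i\ne j$ is at least $\beta/(256(i-j)^2)\ge\lambda/(i-j)^2$. Apply Proposition~\ref{prop:perc}, after thinning, to the even parts for $a=\pm1$ and to the odd parts for $a=0$. Taking the three couplings conditionally independent given $h$, we obtain sets of cells $G^+,G^-,G^0$.

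Applying \eqref{eq:dist} to a large fixed number of dyadic intervals near each endpoint, we see that the sums of $1/i$ and of $1/(n+1-i)$ over $G^\pm$ tend to infinity in probability. Up to constant factors, these sums bound from below the mean numbers of arcs from the even parts of the cells of $G^\pm$ to $(-1,0)\subset I_0$ and to $(1,2)\subset I_{2n}$. Such arcs are independent of $G^\pm$. As $h_0=0$, with probability tending to $1$ we have $h_{2n}=0$ and, for some sign $\epsilon$,
\[
h_{2i}\le0\ \ (i\in G^+),\qquad h_{2i}\ge0\ \ (i\in G^-),\qquad\epsilon h_{2i-1}\ge1\ \ (i\in G^0).
\]
Let $\chi$ be the indicator of the union of the odd parts. Since the steps of $h$ are $\pm1$, on the $i$-th cell
\[
|h-\epsilon\chi|\le2\bigl(\dist(i,G^+)+\dist(i,G^-)+\dist(i,G^0)\bigr).
\]
By \eqref{eq:dist}, for any fixed finite partition of $[0,1]$ into intervals $I$, with probability tending to $1$,
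\begin{equation}\label{eq:order}
\int_I|h-\epsilon\chi|\,dt\le|I|/8\qquad\text{for all }I.
\end{equation}
In particular $\int_0^1|h|\le3/4+1/8<1$.

\emph{The potentials.} By \eqref{eq:parts}, $U_l=\int_0^1h\varphi_l$, where $\varphi_l(t)=(t_l-t)/((t_l-t)^2+\eta^2)$. Since $\theta$ drops by $1/2$ at $t_l$,
\[
\int_0^1\theta\varphi_l=\tfrac12\log\tfrac1\eta+O_K(1),\qquad\int_0^1|\varphi_l|=2\log\tfrac1\eta+O_K(1).
\]
For fixed $\eta$ we have $\int\chi\varphi_l\to\int\theta\varphi_l$. Using \eqref{eq:order} with a sufficiently fine partition, we get $\epsilon U_l\ge\frac14\log\frac1\eta-O_K(1)$ for all $l$. This exceeds $T$ for a suitable $\eta=\eta(K,T)$. Thus $\hat\PP(\mathcal G_n)\to1$.

\emph{External fields.} Under $\hat\PP$, the sites with spin $+1$ form a $\beta$-ensemble of $m/2$ particles on $E=[0,2\kappa+1]$, as the substitution $\sigma_i=2\nu_i-1$, $\nu_i\in\{0,1\}$, shows. The law $\hat\PP$ is invariant under $\sigma\mapsto-\sigma$. For every Lipschitz $f$ we thus have $\hat{\mathbb E}\,e^{\sum\sigma_if(x_i)}\le e^{D_E(2f)/2}$, which is bounded in $n$ by Proposition~\ref{prop:line}. The Cauchy--Schwarz inequality gives
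\begin{equation}\label{eq:ui}
\hat{\mathbb E}\bigl[e^{\sum\sigma_if(x_i)};\ \mathcal G_n^c\bigr]\to0.
\end{equation}
For each of the finitely many values of the $2\kappa$ added spins, $\hat H-H$ equals $\sum_{i\le2n}\sigma_ig_0(x_i)+\mathrm{const}$, where the Lipschitz function $g_0$ on $[0,1]$ and the constant do not depend on $n$. Every $\sigma$ with $|\sum\sigma_i|\le2\kappa$ has a neutral extension. Taking in \eqref{eq:ui} Lipschitz extensions of the functions $g-g_0$, we find that the sum to be estimated is $o(\hat Z)$. Finally, $\hat H-H$ is bounded on $\mathcal G_n$ by \eqref{eq:parts}, so $\hat Z=O(\sum_{\mathcal G_n}e^H)$.
\end{proof}

\subsection{Sites with multiple charges}

Fix $k_0\in\mathbb N$. A \emph{gas} consists of a finite set $\Lambda\subset\CC\setminus\{0\}$ of sites, positive integer charges $K_z$ $(z\in\Lambda)$, positive activities $w_z$ $(z\in\Lambda\cup\{0\})$ and an integer $N$. Its states are the pairs $(k,Y)$ with $0\le k\le k_0$, $Y\subset\Lambda$ and $k+\sum_{z\in Y}K_z=N$. We assume that there is at least one state. The probability of a state is proportional to its weight
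\[
w_0^k\prod_{z\in Y}w_z|z|^{\beta kK_z}\prod_{\{z,z'\}\subset Y}|z-z'|^{\beta K_zK_{z'}}.
\]
If all charges equal $1$, then the law of $Y$ given $k$ is $\PP^{[k]}$, where $\PP=\PP_N[\sum_\Lambda w_z\delta_z]$.

Put $q_0=2k$, $q_z=K_z$ for $z\in Y$, and $q_z=-K_z$ for $z\in\Lambda\setminus Y$. The constraint takes the form $\sum q_z=Q$, and the weight is proportional to
\begin{equation}\label{eq:spin}
\exp\Bigl(\sum_zb_zq_z+\frac\beta4\sum_{\{z,z'\}}q_zq_{z'}\log|z-z'|\Bigr),
\end{equation}
where $z,z'$ run over $\Lambda\cup\{0\}$. Every real vector $(b_z)$ arises from some choice of activities.

\begin{proposition}\label{prop:replace}
Let $c$ be a site of a gas and let $\varepsilon>0$. One can replace $c$ by finitely many sites of charge $1$ in $B(c,\varepsilon)$, and adjust $N$ and the activities, so that the joint law of $k$ and of the occupations of the other sites changes by less than $\varepsilon$ in total variation.
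\end{proposition}

\begin{proof}
Let $K=K_c$. Replace $c$ by the sites $c+\rho x_i$, with spins $\sigma_i$ and fields $0$, and the sites $c+\rho y_l$, with spins $\tau_l$ and fields $b_c$. Keep $Q$ and the other fields in \eqref{eq:spin}. We shall choose first $\rho$ small, then $T$ large, then $\eta$ from Proposition~\ref{prop:chain}, and finally $n\in\mathcal N$ large.

Write $\omega=(q_z)_{z\ne c}$, let $W_0(\omega)$ be the part of \eqref{eq:spin} not involving $c$, and put
\[
V_\omega(\zeta)=\frac\beta4\sum_{z\ne c}q_z\log|c+\rho\zeta-z|.
\]
On $|\zeta|\le2$ this function has Lipschitz constant $O(\rho)$, where the implied constant depends only on the old gas. The new spins sum to $Q_\omega=Q-\sum_{z\ne c}q_z$. After removal of a common factor, the weight of a new state is
\[
W(\omega,\tau)\exp\Bigl(H(\sigma)+\sum_i\sigma_iV_\omega(x_i)+\frac\beta4\sum_l\tau_lU_l(\sigma)\Bigr),
\]
where
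\[
W(\omega,\tau)=W_0(\omega)\,\rho^{\beta Q_\omega^2/8}\,e^{\sum_l\tau_l(b_c+V_\omega(y_l))}\prod_{l<l'}|t_l-t_{l'}|^{\beta\tau_l\tau_{l'}/4}.
\]
For fixed $\rho$, the numbers $W(\omega,\tau)$ are bounded above and away from zero, uniformly in $\eta$ and $n$. Put
\[
A_n=\sum_{\sigma\in\mathcal G_n}\exp\Bigl(H(\sigma)\pm\frac\beta4\sum_lU_l(\sigma)\Bigr).
\]
By symmetry, $A_n$ does not depend on the sign, and $A_n\ge\sum_{\mathcal G_n}e^H$. On $\mathcal G_n$ we have $\sum\sigma_iV_\omega(x_i)=O(\rho)$ by \eqref{eq:parts}. We split the new states into three classes.

The states with $\sigma\notin\mathcal G_n$ have total weight $o(A_n)$ by Proposition~\ref{prop:chain}, since the constraint bounds $|\sum\sigma_i|$ independently of $n$.

If $\sigma\in\mathcal G_n$ and $\tau$ is not constant, then $\sum\tau_lU_l\le|\sum U_l|-2T$. These states have total weight at most $C_\rho e^{-\beta T/2}A_n$.

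If $\sigma\in\mathcal G_n$ and $\tau\equiv\pm1$, the constraint says exactly that $(\omega,q_c=\pm K)$ is an old state. Summing over $\sigma$ gives
\[
C'_\rho A_n(1+O(\rho))\,W_0(\omega)\,e^{\pm K(b_c+V_\omega(0))},
\]
where $C_\rho'>0$ is independent of $\omega$, the sign, $\eta$ and $n$. The product of the last two factors is the weight \eqref{eq:spin} of that old state. The proposition follows.
\end{proof}

We now use large charges to prescribe a distribution. Let $S\subset B(0,R)\setminus\{0\}$ be a finite set in which no two distinct points are complex conjugate.

\begin{proposition}\label{prop:program}
Let $\pi$ be a strictly positive probability distribution on the pairs $(k,X)$, $0\le k\le k_0$, $X\subset S$. There is a gas whose sites are the points of $S$, with charge $1$, and finitely many points of $(R+1,\infty)$, such that the law of $(k,Y\cap S)$ is arbitrarily close to $\pi$.
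\end{proposition}

\begin{proof}
Put $S_0=S\cup\{0\}$. No nontrivial linear combination of the functions $c\mapsto\log|z-c|$, $z\in S_0$, is constant on $(R+1,\infty)$, as one sees from the poles of its derivative. Hence there are $c_1,\dots,c_m>R+1$ such that every real function on $S_0$ has the form $\sum a_l\log|z-c_l|$ with $\sum a_l=0$.

For each label $\alpha=(k,X)$ write $|\alpha|=k+|X|$, and choose rational $a_{\alpha l}$ with $\sum_la_{\alpha l}=0$ so that the corresponding function $v_\alpha$ satisfies
\begin{equation}\label{eq:v}
v_\alpha>1\text{ on }X,\qquad v_\alpha<-1\text{ on }S\setminus X,\qquad|v_\alpha(0)|<\frac1{k_0+1}.
\end{equation}
Fix an integer $A>\max|a_{\alpha l}|$. Choose pairwise distinct real points $c_{\alpha l}>R+1$ so close to $c_l$ that \eqref{eq:v} still holds after we redefine
\[
v_\alpha(z)=\sum_l(A+a_{\alpha l})\log|z-c_{\alpha l}|-A\sum_l\log|z-c_l|.
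\]
Fix an integer $B>k_0+|S|+\sum_\alpha|\alpha|$. Let the $e_{\alpha l}$ with $l<m$ be pairwise distinct numbers of the form $2^jB$, $j\ge0$, and let $e_{\alpha m}=-\sum_{l<m}e_{\alpha l}$. For a large multiple $M$ of the common denominator of the $a_{\alpha l}$, put $N=MmA$ and give the site $c_{\alpha l}$ the charge
\[
M(A+a_{\alpha l})+e_{\alpha l}-|\alpha|\,\mathbf 1\{l=1\}.
\]

Consider a state $(k',Y)$, with $X'=Y\cap S$ and with occupation numbers $\nu_{\alpha l}\in\{0,1\}$ at the sites $c_{\alpha l}$. The constraint reads
\begin{multline*}
M\Bigl(\sum_{\alpha,l}\nu_{\alpha l}(A+a_{\alpha l})-mA\Bigr)+\sum_\alpha\sum_{l<m}(\nu_{\alpha l}-\nu_{\alpha m})e_{\alpha l}\\
+\Bigl(k'+|X'|-\sum_\alpha\nu_{\alpha1}|\alpha|\Bigr)=0.
\end{multline*}
For large $M$ the first term must vanish. The second is a multiple of $B$ and the third is less than $B$ in absolute value, so they vanish too. The vanishing of the second term means that each group $\{c_{\alpha1},\dots,c_{\alpha m}\}$ is full or empty. The first term then shows that exactly one group $\alpha$ is full, and the third gives $k'+|X'|=|\alpha|$. Conversely, every such triple $(\alpha,k',X')$ is a state.

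Set $w_z=\prod_l|z-c_l|^{-\beta MA}$ for $z\in S_0$, and give activity $1$ to $c_{\alpha l}$ for $l>1$. For $\alpha=(k,X)$, choose the activity of $c_{\alpha1}$ so that the state $(\alpha,k,X)$ has weight $\pi(\alpha)$. Any other state $(\alpha,k',X')$ has $X'\ne X$, and its weight is
\[
O(1)\exp\Bigl(\beta M\Bigl[\sum_{z\in X'}v_\alpha(z)-\sum_{z\in X}v_\alpha(z)+(k'-k)v_\alpha(0)\Bigr]\Bigr).
\]
The bracket is negative by \eqref{eq:v}. It remains to let $M\to\infty$.
\end{proof}

\subsection{Conclusion of the proof}

It suffices, for each $k_0$, to approximate $\QQ_0,\dots,\QQ_{k_0}$ simultaneously by the hierarchy of a single ensemble. Finitely supported laws on finite configurations without multiple points are weakly dense. After slightly moving the points and adding a little mass to every subset, we may assume that each $\QQ_k$ is a strictly positive distribution on the subsets of one set $S$ as above, with $R$ as large as we wish. For processes on $\RR$ we take $S\subset\RR$.

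Apply Proposition~\ref{prop:program} to $\pi(k,X)=\QQ_k(\{X\})/(k_0+1)$, and then Proposition~\ref{prop:replace} to the sites outside $S$, one at a time. We obtain a gas with unit charges whose sites outside $S$ lie outside $B(0,R)$ and arbitrarily close to $\RR$. Conditioning on $k$, we find a finitely supported $\mu$ and $N\ge k_0$ such that $\PP_N[\mu]^{[k]}$ is close to $\QQ_k$ for all $k\le k_0$.

Finally, replace $\mu$ by $(\mu+\varepsilon\delta_0)*\psi_\varepsilon$, where $\psi_\varepsilon$ is a smooth probability density supported in $B(0,\varepsilon)$ and positive at $0$. As $\varepsilon\to0$, the first $k_0+1$ members of the hierarchy converge to those for $\mu$, because all integrands are continuous and the limiting partition functions are positive. Theorem~\ref{thm:main} follows.\qed

\section{The proof of Theorem~\ref{thm:comm}}

In this section we assume (L) or (P), and $C$ denotes constants depending only on $\beta$.

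\subsection{Two inequalities in the plane}

Let $\beta\le2$ and $N\ge2$, and put $M(a,b)=|a-b|^\beta Z_{N-2}((\mu^a)^b)$. We claim that
\begin{gather}
Z_N(\mu)M(a,b)\le2Z_{N-1}(\mu^a)Z_{N-1}(\mu^b),\label{eq:ray}\\
\sqrt{M(a,b)M(c,d)}\le\sqrt{M(a,c)M(b,d)}+\sqrt{M(a,d)M(b,c)}.\label{eq:ptol}
\end{gather}
Both come from the following result of Br\"and\'en and Huh \cite[Definition 2.6 and Section 2.2]{BH}. Let $f=\sum_{|I|=N}c_I\prod_{i\in I}w_i$ with all $c_I>0$. If the Hessian of every partial derivative of $f$ of order $N-2$ has at most one positive eigenvalue, then so does the Hessian $\mathcal H$ of $f$ at every $w\ge0$. Its application to powers of determinants goes back to \cite[Corollary 1.8]{ALOV}. Zhang \cite{Zhang} applied it to real $\beta$-ensembles and obtained \eqref{eq:ray} for the Gaussian weight.

Take $f(w)=Z_N(\sum w_i\delta_{z_i})$, with $a,b,c,d$ among the $z_i$. The kernel $|z-z'|^\beta$ is conditionally negative definite in the plane for $\beta\le2$ \cite{Sch}, so the hypothesis holds, and $\mathcal H=(M(z_i,z_j))$. The reverse Cauchy--Schwarz inequality $(w^T\mathcal Hv)^2\ge(w^T\mathcal Hw)(v^T\mathcal Hv)$ with $v=e_a/\partial_af+e_b/\partial_bf$, together with Euler's identity, gives \eqref{eq:ray}. A principal $4\times4$ submatrix of $\mathcal H$ has zero diagonal and at most one positive eigenvalue, so its determinant is nonpositive. This determinant is
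\[
-(x+y+z)(-x+y+z)(x-y+z)(x+y-z),
\]
where $x,y,z$ are the three square roots in \eqref{eq:ptol}, and \eqref{eq:ptol} follows. General measures $\mu$ are handled by truncation and discretization.

\subsection{Continuity of Palm measures uniformly in the weight}

\begin{proposition}\label{prop:near}
If $\PP$ is a $\beta$-ensemble and $q\in B=B(p,r)$, then
\[
\PP^q(\#_B\ge1)\le4\,\PP(\#_B\ge1).
\]
\end{proposition}

\begin{proof}
We may assume that $N\ge2$ and $\alpha=\PP(\#_B\ge1)\le1/4$.

In case (P), \eqref{eq:ray} says that the intensity of any Palm measure of $\PP$ is at most twice that of $\PP$. With $m=\mathbb E\#_B$, we get $m^2\le\alpha\,\mathbb E\#_B^2\le\alpha(m+2m^2)$. Hence $m\le2\alpha$ and $\PP^q(\#_B\ge1)\le2m\le4\alpha$.

In case (L), removing an atom of $\mu$ at $q$ preserves $\PP^q$ and does not increase $\alpha$, so assume there is none. The map $x\mapsto1/(x-q)$ takes $\PP$ and $\PP^q$ to $\PP_N[\nu]$ and $\PP_{N-1}[\nu]$ with the same $\nu$. The event $\#_B=0$ becomes the event that all particles lie in a certain segment $J$. It is enough to prove
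\begin{equation}\label{eq:J}
Z_{N-1}(\nu)Z_N(\nu|_J)\le Z_{N-1}(\nu|_J)Z_N(\nu).
\end{equation}
First let $J=(-\infty,b]$. For increasing tuples $x\in\RR^{N-1}$ and $(y_1,y')\in J^N$, inequality \eqref{eq:mtp} gives $\Delta(x)\Delta(y_1,y')\le\Delta(x\wedge y')\Delta(y_1,x\vee y')$, and $x\wedge y'\in J^{N-1}$. The four functions theorem with $y_1$ fixed, followed by integration in $y_1$, gives \eqref{eq:J}. For a segment, apply this result and its mirror image in succession.
\end{proof}

For finer comparisons on the line between particle counts of an ensemble and of its Palm measure, see Nikeghbali \cite{Nik}.

Let $E=[-1,1]$ in case (L), let $E$ be the closed unit disc in case (P), and put $u_a(z)=\beta\log|1-az|$.

\begin{proposition}\label{prop:far}
For $|a|\le1/8$, with $a$ real in case \textup{(L)}, we have $D_E(u_a)\le C|a|$ for all $N$.
\end{proposition}

\begin{proof}
Case (L) is Proposition~\ref{prop:line} with $\ell=3$. In case (P), write $D=D_E$. An automorphism $\phi$ of the disc takes $\beta$-ensembles to $\beta$-ensembles, because $|\phi(z)-\phi(z')|^2=|z-z'|^2|\phi'(z)\phi'(z')|$. Thus $D(g\circ\phi)=D(g)$. In particular, $D(u_\zeta)$ has the same finite value $\Theta$ for all $|\zeta|=1/2$.

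The function $a\mapsto u_a(z)$ is harmonic and vanishes at $0$. So $u_a$ is the average over $|\zeta|=1/2$ of $(P(a,\zeta)-1)u_\zeta$, where $P$ is the Poisson kernel of the disc of radius $1/2$. Since $|P-1|\le8|a|\le1$, convexity gives
\begin{equation}\label{eq:harm}
D(u_a)\le8|a|\,\Theta.
\end{equation}

It remains to bound $\Theta$. Apply \eqref{eq:ptol}, with $N+2$ in place of $N$, to the reciprocals of four points of the open disc. We find that $|a-b|^\beta Z_N(e^{u_a+u_b}\mu)$ also satisfies \eqref{eq:ptol}, and by continuity the point $0$ is allowed. Take $a=0$, $b=1/64$, $c=1/2$ and $d=(b+c)/(1+bc)$. Up to a constant, $u_d-u_c$ is $u_b\circ\phi$ with $\phi(z)=(z-c)/(1-cz)$. By \eqref{eq:harm} and convexity, the functions $v_\pm=\frac12(u_b\pm(u_d-u_c))$ satisfy $D(v_\pm)\le\Theta/8$.

Put $v=\frac12(u_c+u_d-u_b)$. Our inequality for the measure $e^{-(u_b+u_c+u_d)/2}\mu$ yields
\[
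D(v)\le C+\max\bigl(D(v_+),D(v_-)\bigr)\le C+\Theta/8.
\]
Since $u_c=v+v_-$, \eqref{eq:D} gives $\Theta\le2C+\Theta/2$, and so $\Theta\le4C$.
\end{proof}

\begin{proposition}\label{prop:uniform}
Let $\PP$ be a $\beta$-ensemble, let $0<\delta\le r/8$, and suppose that $\PP(\#_{B(p,\delta)}\ge1)>0$. Then for every $q\in B(p,\delta)$,
\[
\|\PP^q-\PP^{p,\delta}\|\le8\,\PP(\#_{B(p,r)}\ge1)+C\sqrt{\delta/r}.
\]
\end{proposition}

\begin{proof}
Write $B=B(p,r)$, $B'=B(p,\delta)$, and assume that $\alpha=\PP(\#_B\ge1)<1/8$. Let $\tilde\PP^q$ be $\PP^q$ conditioned on $\#_B=0$. Proposition~\ref{prop:near} gives $\|\PP^q-\tilde\PP^q\|\le4\alpha$.

The map $z\mapsto r/(z-p)$ takes $\tilde\PP^p$ and $\tilde\PP^q$ to $\PP_{N-1}[\nu]$ and $\PP_{N-1}[e^{u_a}\nu]$, where $\nu$ is supported in $E$ and $a=(q-p)/r$. The squared Hellinger affinity of these laws is
\[
\frac{Z_{N-1}(e^{u_a/2}\nu)^2}{Z_{N-1}(\nu)Z_{N-1}(e^{u_a}\nu)}\ge e^{-D_E(u_a/2)}\ge1-C\delta/r
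\]
by Proposition~\ref{prop:far}. Hence $\|\tilde\PP^q-\tilde\PP^p\|\le C\sqrt{\delta/r}$ for all $q\in B'$.

Let $A$ be the event $\#_{B'}=\#_B=1$, and let $\rho_1$ be the intensity measure of $\PP$. By \eqref{eq:palm},
\[
\PP(A)=\int_{B'}\PP^q(\#_B=0)\,d\rho_1(q)\ge(1-4\alpha)\,\PP(\#_{B'}\ge1),
\]
and the law of the configuration outside $B'$ given $A$ is a mixture of the laws $\tilde\PP^q$, $q\in B'$. Thus $\PP^{p,\delta}$ is within $4\alpha$ of this mixture, and the triangle inequality completes the proof.
\end{proof}

\subsection{Conclusion of the proof}

Let $\PP_n\to\PP$ as in Theorem~\ref{thm:comm}, and let $\alpha(r)$ be the $\PP$-probability of a particle in the closed disc of radius $r$ about $p$. As $p$ is not a fixed atom, $\alpha(r)\to0$ when $r\to0$. For all but countably many $\delta$, the process $\PP$ almost surely has no particle on the boundary of $B(p,\delta)$. Since $\PP$ charges $p$, for these $\delta$ we have $\PP_n^{p,\delta}\to\PP^{p,\delta}$. If also $\delta\le1/64$, Proposition~\ref{prop:uniform} with $r=\sqrt\delta$ gives
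\[
\limsup_{n\to\infty}\mathrm d\bigl(\PP_n^{p_n},\PP^{p,\delta}\bigr)\le8\alpha(\sqrt\delta)+C\delta^{1/4}.
\]
This extends to the exceptional $\delta$, because $\|\PP^{p,\delta'}-\PP^{p,\delta}\|\to0$ as $\delta'\uparrow\delta$. The right-hand side tends to $0$ with $\delta$. The sequence $\PP_n^{p_n}$ is therefore Cauchy, and its limit is also the limit of $\PP^{p,\delta}$ as $\delta\to0$.\qed

\section{Concluding remarks: the range of $\beta$}

For $\beta=2$, Theorem~\ref{thm:comm} shows that the hierarchy of \cite{Buf} does not depend on the approximation used to derive it. The process $\PP^{(s)}$ charges $0$ and has no fixed atoms. Consequently, if any sequence of orthogonal polynomial ensembles, on the line or in the plane, converges to $\PP^{(s)}$, then by \cite{Buf} and induction its $k$-th Palm measures at $0$ converge to $\PP^{(s+k)}$. For $\beta\ge\beta_0$, by Theorem~\ref{thm:main}, the convergence of planar ensembles to $\PP^{(s)}$ places no restriction at all on these limits.

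We have not tried to optimize $\beta_0$. The assumption $\beta\ge\beta_0$ is used only through Proposition~\ref{prop:chain}, so Theorem~\ref{thm:main} holds for every $\beta$ for which that proposition does. The findings of \cite{NarSh} suggest that a half-filled chain cannot serve for $\beta<8$. We do not know whether Theorem~\ref{thm:comm} remains true in the plane for any $\beta>2$.

\begin{thebibliography}{99}

\bibitem{AD} R. Ahlswede, D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, Z. Wahrsch. Verw. Gebiete 43 (1978), 183--185.

\bibitem{ALOV} N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid, arXiv:1811.01816.

\bibitem{Assiotis} T. Assiotis, Uniqueness for DLR equations of $\mathsf{Sine}_\beta$, arXiv:2609.06832.

\bibitem{BKM} J. Baslingker, M. Krishnapur, M. Madiman, Log-concavity in one-dimensional Coulomb gases and related ensembles, arXiv:2412.15116.

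\bibitem{BO} A. Borodin, G. Olshanski, Infinite random matrices and ergodic measures, Comm. Math. Phys. 223 (2001), 87--123.

\bibitem{BH} P. Br\"and\'en, J. Huh, Lorentzian polynomials, Ann. of Math. 192 (2020), 821--891.

\bibitem{BufBessel} A. I. Bufetov, A Palm hierarchy for determinantal point processes with the Bessel kernel, Proc. Steklov Inst. Math. 297 (2017), 90--97.

\bibitem{Buf} A. I. Bufetov, A Palm hierarchy for determinantal point processes with the confluent hypergeometric kernel, the decomposing measures in the problem of harmonic analysis on the infinite-dimensional unitary group, arXiv preprint, January 2024.

\bibitem{BufOlsh} A. I. Bufetov, G. Olshanski, A hierarchy of Palm measures for determinantal point processes with gamma kernels, Studia Math. 267 (2022), 121--160.

\bibitem{CP} O. Cohen-Alloro, R. Peled, Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms, Ann. Appl. Probab. 30 (2020), 2439--2464.

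\bibitem{DVJ} D. J. Daley, D. Vere-Jones, An introduction to the theory of point processes, vol.~I--II, Springer, 2003, 2008.

\bibitem{DGT} H. Duminil-Copin, C. Garban, V. Tassion, Long-range models in 1D revisited, arXiv:2011.04642.

\bibitem{FZ} J. Fr\"ohlich, B. Zegarli\'nski, The phase transition in the discrete Gaussian chain with $1/r^2$ interaction energy, J. Stat. Phys. 63 (1991), 455--485.

\bibitem{Grimmett} G. Grimmett, The random-cluster model, Springer, 2006.

\bibitem{KR} S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities. I, J. Multivariate Anal. 10 (1980), 467--498.

\bibitem{NarSh} O. Narayan, B. S. Shastry, The 2-d Coulomb gas on a 1-d lattice, arXiv:cond-mat/9812067.

\bibitem{NS} C. M. Newman, L. S. Schulman, One dimensional $1/|j-i|^s$ percolation models: the existence of a transition for $s\le2$, Comm. Math. Phys. 104 (1986), 547--571.

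\bibitem{Nik} A. Nikeghbali, Independent random variables, individual eigenvalues and spacings in beta ensembles, arXiv:2612.45702.

\bibitem{Sch} I. J. Schoenberg, Metric spaces and positive definite functions, Trans. Amer. Math. Soc. 44 (1938), 522--536.

\bibitem{SSH} W. P. Su, J. R. Schrieffer, A. J. Heeger, Solitons in polyacetylene, Phys. Rev. Lett. 42 (1979), 1698--1701.

\bibitem{VV} B. Valk\'o, B. Vir\'ag, Palm measures for Dirac operators and the $\mathrm{Sine}_\beta$ process, arXiv:2207.10626.

\bibitem{Zhang} A. Zhang, Almost-optimal central limit theorem for $\beta$-ensembles via Lorentzian polynomials, arXiv:2610.24211.

\end{thebibliography}
\end{document}
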